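\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\overline{\mathbb{E}}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Ltwo}{\mathcal{L}^2_{\rho_\fX}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normK}[1]{\|#1\|_K}
\newcommand{\Mm}{\mathfrak{M}}
\newcommand{\Mb}{\mathfrak{M}_{\mathrm b}}
\newcommand{\tu}{\tau_{\mathrm u}}
\newcommand{\tb}{\tau_{\mathrm b}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Minimax Rates without Curvature through\\ Parameter-free Multi-Scale Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a smooth, Lipschitz, convex loss and a target with source exponent $\beta\le\frac12$, Orabona's PiSTOL algorithm reaches excess risk $\tilde O(T^{-2\beta/(2\beta+1)})$ in one pass and without tuning. This rate does not improve when the eigenvalues of the kernel decay quickly. We give a one-pass parameter-free algorithm whose rate is $T^{-\min\{2\beta/(2\beta+p),\,1/2\}}$, where $p\le1$ is the unknown capacity exponent. There is no logarithmic factor when $2\beta<p$, and a factor $\sqrt{\log T}$ otherwise. We assume no curvature of the loss, no bound on the target and no embedding condition. The algorithm also adapts to the noise level, and a median of independent runs gives the same rates with high probability. Lower bounds show that the joint dependence on sample size, source, capacity and noise is minimax optimal up to at most one logarithm. This holds for all parameter values when the target has a known bound, and outside one nearly noiseless region in general.
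\end{abstract}

\section{Introduction}

The accuracy of a kernel method depends on three features of the problem: the regularity of the target, the decay of the spectrum of the kernel, and the amount of noise. None of them is normally known. Orabona~\cite{Orabona14} showed that the first can be handled during a single pass over the data, without validation. For any smooth, Lipschitz, convex loss, his PiSTOL algorithm has excess risk $\tilde O(T^{-2\beta/(2\beta+1)})$ when the target lies in the range of the $\beta$-th power of the integral operator. The rate becomes $\tilde O(T^{-2\beta/(\beta+1)})$ when the optimal risk is zero.

The first of these rates is the right one only for the slowest possible spectral decay. For the square loss and eigenvalues of order $i^{-1/p}$, the optimal rate is $T^{-2\beta/(2\beta+p)}$~\cite{CaponnettoV07,JunCO19}. The known proofs of this rate use the curvature of the loss. A general smooth loss, such as the Huber loss or a smoothed hinge, has linear pieces, and the capacity-dependent rates available for it are polynomially slower even with ideal tuning~\cite{SteinwartC08}.

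We show that \emph{curvature is not needed as long as the least-squares rate is slower than $T^{-1/2}$, and that one pass without tuning attains it}. Our algorithm, Multi-Scale Kernel beTting (MuSKeT), fits the derivatives of the loss by online ridge regression at many regularization levels. It then adds the fits, with weights learned by betting. Each band of the spectrum of the target is thus learned at its own level of regularization.

The resulting theorem strengthens the main result of~\cite{Orabona14} under the same hypotheses. It adapts to $p$, has a better dependence on the noise, and removes all logarithms when $2\beta<p$. For instance, let $\beta=\frac18$ and $p=\frac13$. The guarantee for PiSTOL is then $\tilde O(T^{-1/5})$, and the one in~\cite{SteinwartC08} for tuned regularized risk minimization is $O(T^{-1/3})$. MuSKeT has rate $O(T^{-3/7})$, which no algorithm can improve.

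Sec.~\ref{sec:def} fixes the notation and Sec.~\ref{sec:intuition} explains why several scales are needed. Sec.~\ref{sec:adv} presents the algorithm and its guarantee on arbitrary sequences. Sec.~\ref{sec:sto} contains the convergence rates and the lower bounds. Earlier work is discussed in Sec.~\ref{sec:rel} and the remaining questions in Sec.~\ref{sec:conc}. The proofs are in the Appendix.

\section{Problem Setting and Definitions}
\label{sec:def}

Let $K$ be a Mercer kernel on a compact set $\fX\subset\R^d$, with $K(x,x)\le1$, and let $\HK$ be its reproducing kernel Hilbert space. We write $k_t=K(x_t,\cdot)$ and $(z)_+=\max\{z,0\}$. The projection of $z\in\R$ on $[-B,B]$ is $[z]_B$, with $[z]_\infty=z$.

In the adversarial setting, at round $t$ the learner sees $x_t$, predicts $\hat y_t$ and pays $\ell_t(\hat y_t)$. The loss $\ell_t$ is convex and $1$-Lipschitz, and $\ell_t'$ denotes a subgradient. An $L$-Lipschitz loss is first divided by $L$, which PiSTOL also takes as an input.

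In the statistical setting, $(x_t,y_t)_{t=1}^T$ are independent with law $\rho$, and $\ell_t=\ell(y_t,\cdot)$. We assume that each $\ell(y,\cdot)$ is convex, $1$-Lipschitz and $H$-smooth, the last meaning that its derivative $\ell'(y,\cdot)$ is $H$-Lipschitz. We also assume that $\ell(y,0)$ is integrable. This includes the margin losses $\ell(yz)$, $y\in[-1,1]$, of~\cite{Orabona14}. The risk is $\Risk(f)=\E\,\ell(y,f(x))$, and $\norm{\cdot}$ is the norm of $\Ltwo$. Let $f^*$ be a minimizer of $\Risk$ over $\Ltwo$, and put $\Risk^*=\Risk(f^*)$. Differentiating at $f^*$ gives $\E[\ell'(y,f^*(x))\mid x]=0$, so $f^*(x)$ minimizes the conditional risk for almost every $x$.

Let $L_K$ be the integral operator of $K$ on $\Ltwo$. Its eigenvalues $\lambda_i$ sum to at most $1$. A problem is described by three conditions:
\begin{align}
&f^*=L_K^{\beta}g,\quad \norm{g}\le R, && r:=2\beta\in(0,1], \label{eq:source}\\
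&\textstyle\sum_i\log(1+\lambda_i/\nu)\le Q\nu^{-p}\quad\text{for all }\nu>0, && p\in(0,1], \label{eq:capacity}\\
&\E\,\ell'(y,f^*(x))^2\le\sigma^2, && \sigma\in[0,1]. \label{eq:noise}
\end{align}
Only the source condition \eqref{eq:source} is a restriction, and it is the one used in~\cite{Orabona14}. Condition \eqref{eq:capacity} always holds with $p=Q=1$. If $\lambda_i=O(i^{-b})$ with $b>1$, comparison with an integral shows that it holds with $p=1/b$. Since $\log(1+z)\le z^p/p$, it also holds with $Q=p^{-1}\sum_i\lambda_i^p$. Condition \eqref{eq:noise} always holds with $\sigma=1$. A nonnegative $H$-smooth loss satisfies $(\ell')^2\le2H\ell$, so for such a loss one may take $\sigma^2=\min\{1,2H\Risk^*\}$.

\section{A Gentle Start: One Norm, One Scale, and Many Scales}
\label{sec:intuition}

This section is informal and ignores logarithms. Let $h$ be the part of $f^*$ that lies on eigenvalues larger than $\nu$. By smoothness and \eqref{eq:source}, its excess risk is of order $\nu^r$, while $\normK{h}^2$ is of order $\nu^{r-1}$. PiSTOL competes with $h$ at cost $\normK{h}/\sqrt T$, and the best $\nu$ gives $T^{-r/(r+1)}$. The capacity does not enter this computation.

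A second-order method with regularization $\nu$ does see the capacity. It competes with $h$ at cost
\begin{equation}
\label{eq:onescale}
\sqrt{\big(\norm{h}^2+\nu\normK{h}^2\big)\,\nu^{-p}/T}.
\end{equation}
Here $\nu\normK{h}^2$ is of order $\nu^r$, but $\norm{h}^2$ is of order one, and the resulting rate is $T^{-r/(2r+p)}$. Curvature would allow one to replace $\norm{h}^2$ by the squared distance between $h$ and the current predictor. Without curvature, that distance need not be small.

Instead, split $h=\sum_jh_j$, where $h_j$ lies on the eigenvalues close to $\nu_j=2^{-j}$. Both $\norm{h_j}^2$ and $\nu_j\normK{h_j}^2$ are now of order $\nu_j^r$. If each $h_j$ could be charged \eqref{eq:onescale} at its own scale, the excess risk would be
\[
\nu^r+T^{-1/2}\sum_{\nu_j\ge\nu}\nu_j^{(r-p)/2}.
\]
For $r<p$ the finest scale dominates, and the best $\nu$ gives $T^{-r/(r+p)}$. For $r>p$ the sum converges, and the rate is $T^{-1/2}$. We therefore need a regret bound that is additive over the scales.

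\section{MuSKeT: Multi-Scale Kernel beTting}
\label{sec:adv}

Algorithm~\ref{alg:main} maintains a pool of bettors. Each one fits the past derivatives by ridge regression and stakes a fraction of its wealth on the sign of the next one. The prediction is the total stake.

The parameter $B$ is optional, and its default value is $\infty$. A finite value is used only when a bound on the target is known. Set
\[
J=\lceil(\log_2T)^2\rceil,\qquad \nu_j=2^{-j},\qquad
\mathcal A=\{0\}\cup\big\{2^{-i}/(4B):0\le i\le\lceil\log_2T\rceil\big\},
\]
so that $\mathcal A=\{0\}$ by default. A bettor is a pair $e=(j,a)\in\{0,\dots,J\}\times\mathcal A$, and $M$ is the number of bettors.

\begin{algorithm}[t]
\caption{MuSKeT: Multi-Scale Kernel beTting.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $T\ge2$; optionally $B\in[1,\infty]$ (default $B=\infty$)
\STATE {\bfseries Initialize:} $W_{e,0}=1/M$, $g_{e,1}=0\in\HK$, $A_{e,1}=T\nu_jI$ for each $e=(j,a)$
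\FOR{$t=1,\dots,T$}
\STATE Let $f_t(x)$ be the solution $w$ of $w=\big[\frac12\sum_{e=(j,a)}W_{e,t-1}\,[g_{e,t}(x)-aw]_1\big]_B$
\STATE Receive $x_t$ and predict $\hat y_t=f_t(x_t)$
\STATE Set $\zeta_{e,t}=g_{e,t}(x_t)-a\hat y_t$, \ $z_{e,t}=[\zeta_{e,t}]_1$, \ $\xi_t=\frac12\sum_eW_{e,t-1}z_{e,t}$
\STATE Set $s_t=\ell_t'(\hat y_t)$ if $\ell_t'(\hat y_t)(\xi_t-\hat y_t)\ge0$, and $s_t=0$ otherwise
\FOR{each bettor $e$}
\STATE $W_{e,t}=W_{e,t-1}(1-s_tz_{e,t}/2)$
\IF{$s_t(\zeta_{e,t}-z_{e,t})\ge0$}
\STATE $A_{e,t+1}=A_{e,t}+s_t^2\,k_t\otimes k_t$, \quad $g_{e,t+1}=g_{e,t}-s_t(1+s_t\zeta_{e,t})A_{e,t+1}^{-1}k_t$
\ELSE
\STATE $A_{e,t+1}=A_{e,t}$, \quad $g_{e,t+1}=g_{e,t}$
\ENDIF
\ENDFOR
\ENDFOR
\STATE \emph{Statistical setting:} Return $\bar f_T=\frac1T\sum_{t=1}^Tf_t$
\end{algorithmic}
\end{algorithm}

For $B=\infty$, line 4 is an explicit formula and $s_t=\ell_t'(\hat y_t)$. For finite $B$, the right side of line 4 is continuous, piecewise linear, bounded and nonincreasing in $w$, so there is exactly one solution. Round $t$ uses one derivative of the loss, $t$ kernel evaluations and, in the usual dual form of ridge regression, $O(Mt^2)$ arithmetic operations. Appendix~\ref{app:first} describes a cheaper variant.

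Write $W_t=\sum_eW_{e,t}$ for the total wealth, and let
\[
\Gamma_j=\log\det\Big(I+\frac1{T\nu_j}\sum_{t=1}^Ts_t^2\,k_t\otimes k_t\Big).
\]

\begin{theorem}
\label{theo:adv}
For any sequence of inputs and of convex $1$-Lipschitz losses, MuSKeT satisfies
\begin{gather}
\ell_t(\hat y_t)-\ell_t(w)\le s_t(\hat y_t-w)+(|w|-B)_+\quad\text{for all $t$ and all $w\in\R$}, \label{eq:lin}\\
0<W_T\le1-\sum_{t=1}^Ts_t\hat y_t. \label{eq:wealth}
\end{gather}
Moreover, for every bettor $(j,a)$ and every $u\in\HK$, with $\omega_t=u(x_t)-a\hat y_t$,
\begin{equation}
\label{eq:test}
-2\sum_{t=1}^Ts_t\omega_t\le\sum_{t=1}^T\Big(s_t^2\omega_t^2+\tfrac12(|\omega_t|-1)_+\Big)+T\nu_j\normK{u}^2+4\Gamma_j+4\log(MW_T).
\end{equation}
\end{theorem}

All the inequalities \eqref{eq:test} concern the same sequence $(s_t)$, so they can be added. This gives the bound asked for in Sec.~\ref{sec:intuition}.

\begin{cor}
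\label{cor:regret}
Let $B=\infty$, let the losses be nonnegative, and put $\Lambda_0=\log(M+M\sum_t\ell_t(0))$. For every $h\in\HK$ and every decomposition $h=h_0+\dots+h_J$ in $\HK$,
\[
\sum_{t=1}^T\big[\ell_t(\hat y_t)-\ell_t(h(x_t))\big]\le1+2\sum_{j=0}^J\sqrt{\Big(\frac98\sum_{t=1}^Th_j(x_t)^2+T\nu_j\normK{h_j}^2\Big)(\Gamma_j+\Lambda_0)}.
\]
\end{cor}

The cost of adaptation, $\Lambda_0$, is added to the effective dimension $\Gamma_j$. It is negligible at the fine scales, which is why logarithms can disappear from the rates below.

\section{Convergence Results for MuSKeT}
\label{sec:sto}

For $r\ge p$, define
\[
\tu=\frac{r-p}{1-p}\quad(\tu=1\text{ if }r=p=1),\qquad \tb=\max\Big\{\tu,\ 1-\frac pr\Big\}.
\]
These will be the exponents of the noise level for unrestricted and for bounded targets. We use the convention $0^0=1$. The next theorem is the main result of the paper.

\begin{theorem}
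\label{theo:main}
Assume \eqref{eq:source}--\eqref{eq:noise}. Run MuSKeT with $B=\infty$, or with a finite $B\ge\max\{1,2\norm{f^*}_\infty\}$. Then $\varepsilon_T:=\E[\Risk(\bar f_T)]-\Risk^*$ satisfies all of the following, with $C$ depending only on $r,p,R,Q,H$, and on $B$ when it is finite.
\begin{itemize}
\item[(a)] If $r<1$, then $\varepsilon_T\le C\big((\sigma^2/T)^{\frac r{r+1}}+T^{-r}\big)$.
\item[(b)] If $r<p$, then $\varepsilon_T\le C\,T^{-\frac r{r+p}}$.
\item[(c)] If $r\ge p$, then, with $\tau=\tu$,
\begin{equation}
\label{eq:rate_c}
\varepsilon_T\le C\left(\sigma^\tau\sqrt{\frac{\log T}T}+\Big(\frac{\log T}T\Big)^{\frac1{2-\tau}}\right).
\end{equation}
\item[(d)] If $r\ge p$ and $B<\infty$, then \eqref{eq:rate_c} holds with $\tau=\tb$. Suppose in addition that, for some $c_0>0$ and $\theta\in(0,1]$, every $f$ with $|f|\le B$ satisfies $\norm{f-f^*}^2\le c_0(\Risk(f)-\Risk^*)^\theta$. Then
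\[
\varepsilon_T\le C'\Big(\frac{\log T}T\Big)^{\frac1{2-\theta(1-p/r)}},
\]
where $C'$ depends also on $c_0$ and $\theta$.
\end{itemize}
\end{theorem}

Consider first the setting of~\cite[Theorem~2]{Orabona14}, where $p=1$ and the loss is nonnegative. Up to logarithms, the bound proved there is no smaller than
\[
\max\Big\{(\Risk^*)^{\frac\beta{2\beta+1}}\,T^{-\frac{2\beta}{2\beta+1}},\ T^{-\frac{2\beta}{\beta+1}}\Big\}.
\]
For $\beta<\frac12$, part (a) replaces it by $(\Risk^*/T)^{\frac{2\beta}{2\beta+1}}+T^{-2\beta}$, with no logarithm. For $\beta=\frac12$, part (c) gives $\sqrt{\Risk^*\log T/T}+\log T/T$.

The main gain comes when $p<1$. Parts (b) and (c) then raise the exponent at a fixed noise level from $\frac{2\beta}{2\beta+1}$ to $\min\{\frac{2\beta}{2\beta+p},\frac12\}$, a strict improvement for every $\beta<\frac12$. Part (d) shows that curvature, if present, is used without being known. For $\theta=1$ it gives the least-squares exponent $\frac{2\beta}{2\beta+p}$ also beyond $\frac12$.

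The horizon need not be known. Restarting on blocks of doubling length and returning the output of the last completed block changes only the constants.

Whether high probability bounds hold without further hypotheses was left open in~\cite{Orabona14}. For MuSKeT they follow from a pointwise median, still in one pass and without a validation set.

\begin{cor}
\label{cor:hp}
Let $\delta\in(0,\frac12)$, let $k$ be the smallest odd integer with $k\ge32\log(1/\delta)$, and let $T\ge2k$. Run MuSKeT on $k$ disjoint blocks of $\lfloor T/k\rfloor$ samples, and let $\hat f(x)$ be the median of the $k$ outputs at $x$. Under the assumptions of Theorem~\ref{theo:main}, with probability at least $1-\delta$,
\[
\Risk(\hat f)-\Risk^*\le32\,\varepsilon_{\lfloor T/k\rfloor}.
\]
\end{cor}

We now turn to optimality. Without their logarithms, the bounds of Theorem~\ref{theo:main} that need no curvature combine into $\Psi(\tau)=\min\{\Psi_1,\Psi_2(\tau)\}$, where
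\[
\Psi_1=\Big(\frac{\sigma^2}T\Big)^{\frac r{r+1}}+T^{-r},\qquad
\Psi_2(\tau)=\begin{cases}T^{-\frac r{r+p}}&\text{if }r\le p,\\[2pt] \sigma^\tau T^{-\frac12}+T^{-\frac1{2-\tau}}&\text{if }r>p.\end{cases}
\]
For $r\le p$ the argument $\tau$ plays no role.

Take the Huber loss $\ell(y,z)=\psi(z-y)$, where $\psi(u)=u^2/2$ for $|u|\le1$ and $\psi(u)=|u|-\frac12$ otherwise. Define
\[
\Mm=\sup_{(\fX,K)}\ \inf_{\hat f}\ \sup_\rho\ \big(\E[\Risk(\hat f)]-\Risk^*\big).
\]
Here $\hat f$ is any estimator based on $T$ samples, and $\rho$ ranges over the laws that satisfy \eqref{eq:source}--\eqref{eq:noise} with $R=2$ and $Q=1/p$. Let $\Mb$ be the same quantity under the further constraint $\norm{f^*}_\infty\le2$.

\begin{theorem}
\label{theo:lower}
There is an absolute constant $c>0$ such that, for all $r,p\in(0,1]$, $\sigma\in[0,1]$ and $T\ge2$,
\begin{itemize}
\item $\Mb\ge c\,\Psi(\tb)$;
\item $\Mm\ge c\,\Psi(\tu)$, except possibly when both $p<r<1-p$ and $\sigma^2<T^{-1/(2-\tu)}$.
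\end{itemize}
\end{theorem}

Thus MuSKeT with $B=\infty$ is minimax optimal up to a constant, at every noise level, when $2\beta<p$. In the other cases, apart from the stated exception, it is optimal up to a factor $\log T$. With $B=4$ it is optimal in the same sense on the bounded class, with no exception. When $p<r<1-p$ we have $\tu<\tb$, so a bound on the target changes the minimax rate at low noise.

The proof has two further consequences, recorded at the end of Appendix~\ref{app:lower}. The lower bounds also hold for the class of $1$-Lipschitz, $1$-smooth margin losses. And for $\sigma=1$ no value of $\beta$ allows a rate faster than $T^{-1/2}$, so the saturation at $\beta=\frac12$ noted in~\cite{Orabona14} cannot be avoided for this class of losses.

\section{Related Work}
\label{sec:rel}

Regret bounds that depend on the squared gradients, asked for in~\cite{Orabona14}, were obtained by Cutkosky and Orabona~\cite{CutkoskyO18}. Inserted in the argument of~\cite{Orabona14}, they give the capacity-independent rate $(\Risk^*/T)^{r/(r+1)}+T^{-r}$ up to logarithms. We therefore do not claim the exponents of Theorem~\ref{theo:main}(a) as new; its contribution is the absence of logarithms. The cost of adapting to the norm of a minimizer is studied in~\cite{CarmonH24,Lawrence25}. Those guarantees are expressed through that norm and do not involve the spectrum.

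For the square loss, the rate $T^{-r/(r+p)}$ was proved for ridge regression~\cite{CaponnettoV07} and for averaged stochastic gradient descent~\cite{DieuleveutB16} in part of the range of $(r,p)$. Jun, Cutkosky and Orabona~\cite{JunCO19} proved it for all $r\le1$, together with the analogue of (a). Their results are the closest in form to ours. They concern the square loss with bounded labels, and the regularization is chosen from the parameters of the problem.

For general Lipschitz losses, the standard capacity-dependent bound is that of Steinwart and Christmann~\cite[Section~7.4]{SteinwartC08}. It applies to losses that can be clipped. Without a variance condition its exponent is $\min\{\frac{2r}{r+1},\frac r{2r+p-rp}\}$. Ours is $\frac r{r+\max\{r,p\}}$, which is strictly larger for all $r,p\in(0,1)$. Related analyses cover early stopping~\cite{LinRZ16} and Nystr\"om approximations~\cite{DellaVecchia}. Rates of least-squares type are known for self-concordant losses, with conditions stated through the Hessian at the optimum~\cite{MarteauFerey19}, and for M-estimators under local curvature and an embedding condition~\cite{Kalogridis26}. We know of no earlier estimator, tuned or not, shown to reach the rates (b) and (c) with $p<1$ for all smooth Lipschitz convex losses, nor of the matching lower bounds.

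The algorithm is built from known ideas. Betting as a way to remove step sizes comes from~\cite{OrabonaP16}, and the product of a learned direction and a learned magnitude from~\cite{CutkoskyO18}. Adding the predictions of parameter-free learners is due to Cutkosky~\cite{Cutkosky19}. Discarding a derivative that points out of the feasible interval is a case of the reductions in~\cite{CutkoskyO18,Cutkosky20}. Single-scale bounds like \eqref{eq:onescale} appear, in finite dimension, in~\cite{Kotlowski17,MhammediK20}; in Kot{\l}owski's bound the cost of adaptation is already additive. Our treatment of clipped ridge regression follows~\cite{ZhdanovK13,JunCO19}. The bettors with $a>0$ play the role of the learning rates of MetaGrad, which adapts to Bernstein conditions~\cite{vanErvenK16,KoolenGE16}. Solving for a forecast that balances the bets is the principle of defensive forecasting~\cite{VovkTS05}; see also~\cite{NoarovR26}. Corollary~\ref{cor:hp} is a pointwise form of the classical median trick~\cite{NemirovskiY83}.

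Chaining was made algorithmic for online regression in~\cite{GaillardG15}. Closest to our method, Liautaud, Gaillard and Wintenberger run a parameter-free learner on each wavelet coefficient. They obtain adaptive regret over Besov spaces~\cite{Liautaud25} and noise-adaptive rates for regression~\cite{Liautaud26}. Their multiscale basis is given in advance. In our problem the relevant basis depends on the unknown marginal. MuSKeT never estimates it, since the spectral decomposition appears only in the analysis.

\section{Discussion}
\label{sec:conc}

Adding regularized fits across scales gives the minimax rates for smooth convex losses, with simultaneous adaptation to source, capacity and noise. This has two costs compared with PiSTOL. The output is built from clipped kernel expansions, so it need not belong to $\HK$. Adaptation to the capacity also uses second-order updates. The variant in Appendix~\ref{app:first} has the cost of PiSTOL up to logarithms, but for it we prove only the case $p=1$.

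Some questions remain. We have not determined the minimax rate for unbounded targets when $p<2\beta<1-p$ and $\sigma^2<T^{-1/(2-\tu)}$. There it lies between $\Psi(\tb)$ and $\Psi(\tu)\log T$, up to constants. We do not know which of the logarithms in \eqref{eq:rate_c} are necessary. Finally, our lower bounds are worst case over the kernels that satisfy \eqref{eq:capacity}, and a particular kernel may allow faster rates.

\appendix

\section{First-order Variant of MuSKeT}
\label{app:first}

Replace the ridge update in line 11 of Algorithm~\ref{alg:main} by the gradient step
\[
g_{e,t+1}=g_{e,t}-\frac{s_t(1+s_tz_{e,t})}{T\nu_j}\,k_t.
\]
With $B=\infty$, round $t$ then takes at most $t$ kernel evaluations, shared by all bettors, and $O(t\log^2T)$ arithmetic operations.

\begin{cor}
\label{cor:first}
For this variant, Theorem~\ref{theo:adv} holds with $\Gamma_j$ replaced by $\sum_ts_t^2/(T\nu_j)$. Theorem~\ref{theo:main} and Corollary~\ref{cor:hp} hold with $p=Q=1$.
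\end{cor}

\section{Proofs}

\subsection{Proof of Theorem~\ref{theo:adv}}

We first bound the regret of a single bettor on the losses $\phi_t(z)=(1+s_tz)^2$.

\begin{lemma}
\label{lemma:ridge}
For every bettor $e=(j,a)$ and every $u\in\HK$, with $\omega_t=u(x_t)-a\hat y_t$,
\[
\sum_{t=1}^T\big[\phi_t(z_{e,t})-\phi_t(\omega_t)\big]\le\frac12\sum_{t=1}^T(|\omega_t|-1)_++T\nu_j\normK{u}^2+4\Gamma_j.
\]
\end{lemma}

\begin{proof}
Drop the index $e$ and let $P_t=\langle g_t-u,A_t(g_t-u)\rangle_K$. Then $P_1=T\nu_j\normK{u}^2$ and $P_{T+1}\ge0$. Note that $\langle g_t-u,k_t\rangle_K=\zeta_t-\omega_t$.

\textbf{Rounds without update.} Here $s_t(\zeta_t-z_t)<0$, so $z_t=\operatorname{sign}\zeta_t$ and $s_tz_t=-|s_t|$. By convexity,
\[
\phi_t(z_t)-\phi_t(\omega_t)\le2(1+s_tz_t)\,s_t(z_t-\omega_t)\le2(1-|s_t|)\,|s_t|\,(|\omega_t|-1)\le\tfrac12(|\omega_t|-1)_+.
\]
In these rounds $P_{t+1}=P_t$.

\textbf{Rounds with update.} Let $d_t=s_t^2\langle k_t,A_t^{-1}k_t\rangle_K$. The Sherman--Morrison formula gives $s_t^2\langle k_t,A_{t+1}^{-1}k_t\rangle_K=d_t/(1+d_t)$. Expanding the square,
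\begin{align*}
P_{t+1}-P_t&=s_t^2(\zeta_t-\omega_t)^2-2s_t(1+s_t\zeta_t)(\zeta_t-\omega_t)+\frac{d_t}{1+d_t}\phi_t(\zeta_t)\\
&=\phi_t(\omega_t)-\frac{\phi_t(\zeta_t)}{1+d_t}.
\end{align*}
The update condition gives $1+s_t\zeta_t\ge1+s_tz_t\ge0$, so $\phi_t(\zeta_t)\ge\phi_t(z_t)$. Since $\phi_t(z_t)\le4$,
\[
\phi_t(z_t)-\phi_t(\omega_t)\le P_t-P_{t+1}+\frac{4d_t}{1+d_t}\le P_t-P_{t+1}+4\log(1+d_t).
\]
By the matrix determinant lemma, the sum of $\log(1+d_t)$ over these rounds equals $\log\det(A_{T+1}/(T\nu_j))$, which is at most $\Gamma_j$. Summing over all rounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:adv}]
By line 4, $\hat y_t=[\xi_t]_B$. If $s_t=\ell_t'(\hat y_t)$, then \eqref{eq:lin} follows from convexity. Otherwise $s_t=0$, $|\xi_t|>B$ and $\ell_t'(\hat y_t)\hat y_t=-B|\ell_t'(\hat y_t)|$. In that case
\[
\ell_t(\hat y_t)-\ell_t(w)\le\ell_t'(\hat y_t)(\hat y_t-w)\le|\ell_t'(\hat y_t)|\,(|w|-B)\le(|w|-B)_+.
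\]

Each wealth is positive because $|s_tz_{e,t}|\le1$. Line 7 ensures that $s_t\xi_t\ge s_t\hat y_t$, so $W_t=W_{t-1}-s_t\xi_t\le W_{t-1}-s_t\hat y_t$. With $W_0=1$, this is \eqref{eq:wealth}.

For $|z|\le1$ we have $4\log(1-z/2)\ge-2z-z^2=1-(1+z)^2$. Hence, for each bettor $e$,
\[
4\log(MW_T)\ge4\log\frac{W_{e,T}}{W_{e,0}}\ge\sum_{t=1}^T\big(1-\phi_t(z_{e,t})\big).
\]
Lemma~\ref{lemma:ridge} and the identity $1-\phi_t(\omega_t)=-2s_t\omega_t-s_t^2\omega_t^2$ now give \eqref{eq:test}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regret}}

\begin{proof}
By \eqref{eq:lin} with $w=0$ and nonnegativity, $-s_t\hat y_t\le\ell_t(0)$. So \eqref{eq:wealth} gives $\log(MW_T)\le\Lambda_0$. By \eqref{eq:lin} and \eqref{eq:wealth}, the regret is at most $1-\sum_j\sum_ts_th_j(x_t)$.

Apply \eqref{eq:test} to the bettor $(j,0)$ and to $u=\gamma h_j$, with $\gamma>0$. Since $(|\omega|-1)_+\le\omega^2/4$,
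\[
-\sum_ts_th_j(x_t)\le\frac\gamma2\Big(\frac98\sum_th_j(x_t)^2+T\nu_j\normK{h_j}^2\Big)+\frac2\gamma(\Gamma_j+\Lambda_0).
\]
Take the infimum over $\gamma$ separately for each $j$, and sum.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

In this subsection $\lesssim$ hides constants that depend only on the quantities listed in the theorem. Write $\avg[X_t]=\frac1T\sum_{t=1}^T\E[X_t]$, and define the deterministic quantities
\[
\varepsilon=\avg[\Risk(f_t)]-\Risk^*,\qquad \Lambda=\log\big(MT(1+R)\big),\qquad v=\max\big\{\avg[s_t^2],\ \Lambda/T\big\},
\]
\[
D_j=\min\{Q\nu_j^{-p},\ v/\nu_j\},\qquad G(h)=-\avg[s_th(x_t)]\quad\text{for }h\in\HK.
\]
They are finite, because $|f_t|\le(3/2)^t$. The map $G$ is linear, and $\log T\le\Lambda\lesssim\log T$. By convexity $\varepsilon_T\le\varepsilon$, so it is enough to bound $\varepsilon$. We use throughout that $f_t$ depends only on the first $t-1$ samples.

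\begin{lemma}
\label{lemma:basic}
Under the assumptions of Theorem~\ref{theo:main}:
\begin{itemize}
\item[(i)] $\avg[s_t^2]\le2\sigma^2+4H\varepsilon$;
\item[(ii)] $\varepsilon\le\avg[s_t(\hat y_t-h(x_t))]+\frac{H+1}2\norm{h-f^*}^2$ for every $h\in\HK$;
\item[(iii)] $\avg[s_t\hat y_t]\le1/T$, \ $\varepsilon\le1+R$, \ and \ $\E\log(MW_T)\le\Lambda$;
\item[(iv)] $\E\,\Gamma_j\le D_j$ for every $j$.
\end{itemize}
\end{lemma}

\begin{proof}
A convex $H$-smooth function $\ell:\R\to\R$ satisfies~\cite[Theorem~2.1.5]{Nesterov04}
\[
\frac{(\ell'(z)-\ell'(z^*))^2}{2H}\le\ell(z)-\ell(z^*)-\ell'(z^*)(z-z^*)\le\frac H2(z-z^*)^2.
\]
Take $z=f(x)$ and $z^*=f^*(x)$, and integrate. The linear term has mean zero. Hence, for $f\in\Ltwo$,
\begin{equation}
\label{eq:smooth}
\E\,\ell'(y,f(x))^2\le2\sigma^2+4H(\Risk(f)-\Risk^*),\qquad \Risk(f)-\Risk^*\le\frac H2\norm{f-f^*}^2.
\end{equation}
Since $|s_t|\le|\ell_t'(\hat y_t)|$, the first inequality gives (i).

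For (ii), use \eqref{eq:lin} with $w=h(x_t)$ and the second inequality in \eqref{eq:smooth}. Since $B-|f^*|\ge\frac12$ almost everywhere, the remaining term satisfies
\[
(|h|-B)_+\le\big(|h-f^*|-\tfrac12\big)_+\le\tfrac12(h-f^*)^2.
\]

The first claim of (iii) follows from \eqref{eq:wealth}. Next, \eqref{eq:lin} with $w=f^*(x_t)$, together with $\E|f^*(x)|\le\norm{f^*}\le R$, gives $0\le\varepsilon\le\avg[s_t\hat y_t]+R$. This proves the second claim. By \eqref{eq:wealth}, it also shows that $\E W_T\le1+TR$, and Jensen's inequality gives the third claim.

For (iv), let $S=(T\nu_j)^{-1}\sum_ts_t^2k_t\otimes k_t$. From $\Gamma_j\le\operatorname{Tr}S$ we get $\E\,\Gamma_j\le v/\nu_j$. Let $(\varphi_i)$ be an orthonormal basis of $\HK$ made of eigenvectors of $\Sigma=\E[k_1\otimes k_1]$. The nonzero eigenvalues of $\Sigma$ are those of $L_K$. By concavity of the logarithm,
\[
\Gamma_j=\sum_i\langle\varphi_i,\log(I+S)\varphi_i\rangle_K\le\sum_i\log\big(1+\langle\varphi_i,S\varphi_i\rangle_K\big).
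\]
As $s_t^2\le1$, we have $\E\langle\varphi_i,S\varphi_i\rangle_K\le\langle\varphi_i,\Sigma\varphi_i\rangle_K/\nu_j$. Jensen's inequality and \eqref{eq:capacity} give $\E\,\Gamma_j\le Q\nu_j^{-p}$.
\end{proof}

Since $\varepsilon\le1+R$, we may assume that $T$ exceeds a constant. We take it so large that $1\le\Lambda\le T$ and $J\ge1+\frac2r\log_2T$. In particular $1/T\le v\le1$.

For $z\in[T^{-2/r},1]$, the notation $\nu_n\approx z$ means that $n$ is the integer with $z/2<\nu_n\le z$. Such an $n$ satisfies $n\le J$ and $n\lesssim\log T$. Every $z$ used below lies in this interval.

Take expectations in \eqref{eq:test} and use Lemma~\ref{lemma:basic}(iii) and (iv). For every bettor $(j,a)$ and every deterministic $u\in\HK$, we obtain
\begin{equation}
\label{eq:test_exp}
-2\,\avg[s_t\omega_t]\le\avg\big[s_t^2\omega_t^2+\tfrac12(|\omega_t|-1)_+\big]+\nu_j\normK{u}^2+\frac{4(D_j+\Lambda)}T.
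\end{equation}

\begin{lemma}
\label{lemma:G}
For every $h\in\HK$ and every $j\le J$,
\[
G(h)\le2\sqrt{\big(\tfrac98\norm{h}^2+\nu_j\normK{h}^2\big)\frac{D_j+\Lambda}T}\qquad\text{and}\qquad G(h)\le7\normK{h}\sqrt{\frac{v\Lambda}T}.
\]
\end{lemma}

\begin{proof}
Assume $h\ne0$, and use \eqref{eq:test_exp} with $a=0$ and $u=\gamma h$, $\gamma>0$. The left side is $2\gamma G(h)$. The first bound follows from $(|\omega|-1)_+\le\omega^2/4$ by optimizing $\gamma$.

For the second bound, take $\nu_j\approx v$, so that $D_j\le2$. Choose $\gamma$ so that $\normK{u}^2=\Lambda/(Tv)$, which is at most $1$. Then $|\omega_t|\le\normK{u}\le1$, and
\[
2\gamma G(h)\le2v\normK{u}^2+4(2+\Lambda)/T\le14\Lambda/T.
\]
Substituting $\gamma=\sqrt{\Lambda/(Tv)}/\normK{h}$ gives the claim.
\end{proof}

\begin{lemma}
\label{lemma:solve}
If $\varepsilon\lesssim\eta v^\alpha$ with $\eta>0$ and $\alpha\in[0,\frac12]$, then $\varepsilon\lesssim\eta\sigma^{2\alpha}+\eta^{\frac1{1-\alpha}}+\Lambda/T$.
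\end{lemma}

\begin{proof}
Suppose $\varepsilon>\Lambda/T$. Lemma~\ref{lemma:basic}(i) then gives $v\lesssim\max\{\sigma^2,\varepsilon\}$. So either $\varepsilon\lesssim\eta\sigma^{2\alpha}$ or $\varepsilon^{1-\alpha}\lesssim\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $h_j$ be the projection of $f^*$ on the eigenfunctions of $L_K$ with eigenvalue in $(\nu_j/2,\nu_j]$. Let $R_j$ be the norm of the same projection of $g$, so that $\sum_jR_j^2\le R^2$. Put $h_{<n}=\sum_{j<n}h_j$.

Orthonormal eigenfunctions with positive eigenvalues $\lambda_i$ have representatives in $\HK$ that are orthogonal there, with squared norms $1/\lambda_i$. Each $h_j$ is a finite combination of them. Therefore \eqref{eq:source} and $r\le1$ give
\begin{equation}
\label{eq:blocks}
\begin{aligned}
\norm{h_j}^2&\le R_j^2\nu_j^r, &\qquad \nu_j\normK{h_j}^2&\le2R_j^2\nu_j^r,\\
\norm{h_{<n}-f^*}^2&\le R^2\nu_n^r, &\qquad \nu_n\normK{h_{<n}}^2&\le R^2\nu_n^r.
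\end{aligned}
\end{equation}
The first bound of Lemma~\ref{lemma:G} yields $G(h_j)\le4R_j\sqrt{\nu_j^r(D_j+\Lambda)/T}$. The terms containing $\Lambda$ are bounded by a geometric series. So, for $m\le n\le J$,
\begin{equation}
\label{eq:chain}
\sum_{m\le j<n}G(h_j)\lesssim\sqrt{\frac{\nu_m^r\Lambda}T}+\sum_{m\le j<n}R_j\sqrt{\frac{\nu_j^rD_j}T}.
\end{equation}

Fix $n\le J$. By Lemma~\ref{lemma:basic}(ii) and (iii), and by \eqref{eq:blocks},
\[
\varepsilon\le\frac1T+G(h_{<n})+\frac{H+1}2R^2\nu_n^r.
\]
Let $\nu_m\approx v$. We have $\normK{h_{<\min\{m,n\}}}\le\normK{h_{<m}}\lesssim v^{(r-1)/2}$. The second bound of Lemma~\ref{lemma:G} thus gives $G(h_{<\min\{m,n\}})\lesssim\sqrt{v^r\Lambda/T}$. If $m<n$, the remaining blocks are bounded by \eqref{eq:chain}. Since $1/T\le\sqrt{v^r\Lambda/T}$, we conclude that for every $n\le J$
\begin{equation}
\label{eq:master}
\varepsilon\lesssim\nu_n^r+\sqrt{\frac{v^r\Lambda}T}+\sum_{j<n}R_j\sqrt{\frac{\nu_j^rD_j}T}.
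\end{equation}

\textbf{Part (a).} Use $D_j\le v/\nu_j$. As $r<1$, the sum in \eqref{eq:master} is $\lesssim\sqrt{v\nu_n^{r-1}/T}$. With $\nu_n\approx(v/T)^{1/(r+1)}$, the first and third terms are $\lesssim(v/T)^{r/(r+1)}$. The ratio of the second term to this quantity is
\[
\sqrt\Lambda\,(v^rT)^{-\frac{1-r}{2(1+r)}}\le\sqrt\Lambda\ T^{-\frac{(1-r)^2}{2(1+r)}}\lesssim1.
\]
Hence $\varepsilon\lesssim(v/T)^{r/(r+1)}$. Apply Lemma~\ref{lemma:solve} with $\alpha=\frac r{r+1}$ and $\eta=T^{-\alpha}$, and note that $\Lambda/T\lesssim T^{-r}$.

\textbf{Part (b).} Use $D_j\le Q\nu_j^{-p}$. As $r<p$, the sum in \eqref{eq:master} is $\lesssim\sqrt{\nu_n^{r-p}/T}$. With $\nu_n\approx T^{-1/(r+p)}$, the first and third terms are $\lesssim T^{-r/(r+p)}$. So is the second, because $v\le1$ and $\frac r{r+p}<\frac12$.

\textbf{Part (c).} The number $\tau=\tu\in[0,1]$ satisfies $r=(1-\tau)p+\tau$. In particular $\tau\le r$, and
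\[
\nu_j^rD_j\le\nu_j^r\,(Q\nu_j^{-p})^{1-\tau}(v/\nu_j)^\tau=Q^{1-\tau}v^\tau.
\]
Take $\nu_n\approx T^{-1/r}$. By the Cauchy--Schwarz inequality, $\sum_{j<n}R_j\le R\sqrt n\lesssim\sqrt\Lambda$. So \eqref{eq:master} gives $\varepsilon\lesssim\sqrt{v^\tau\Lambda/T}$. Lemma~\ref{lemma:solve}, with $\alpha=\tau/2$ and $\eta=\sqrt{\Lambda/T}$, gives \eqref{eq:rate_c}.

\textbf{Part (d).} In view of (c), it is enough to treat $\tau=1-p/r$. For this value, $\frac1{2-\tau}=\frac r{r+p}$. Let
\[
V=\avg\big[s_t^2(\hat y_t-f^*(x_t))^2\big],\qquad U=\max\Big\{\frac V{4B^2},\ \Big(\frac\Lambda T\Big)^{\frac r{r+p}}\Big\}.
\]
Since $|\hat y_t-f^*(x_t)|\le\frac32B$, we have $V/(4B^2)\le v$ and $1/T\le U\le1$. Take $\nu_m\approx U^{1/r}$ and $\nu_n\approx T^{-1/r}$, so that $m\le n$. By Lemma~\ref{lemma:basic}(ii) and \eqref{eq:blocks},
\begin{equation}
\label{eq:split}
\varepsilon\le\avg\big[s_t(\hat y_t-h_{<m}(x_t))\big]+\sum_{m\le j<n}G(h_j)+\frac{(H+1)R^2}{2T}.
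\end{equation}
For $j\ge m$ we have $\nu_j^rD_j\le Q\nu_j^{r-p}\le QU^\tau$, and also $\nu_m^r\le U\le U^\tau$. By \eqref{eq:chain} and Cauchy--Schwarz, the sum in \eqref{eq:split} is $\lesssim\sqrt{U^\tau\Lambda/T}$.

For the first term in \eqref{eq:split}, let $a_0=\sqrt{\Lambda/(TU^{1+p/r})}$. It lies in $[T^{-1/2},1]$, so some $a\in\mathcal A$ satisfies $\frac{a_0}{8B}<a\le\frac{a_0}{4B}$. Apply \eqref{eq:test_exp} to the bettor $(m,a)$ and to $u=ah$, where $h=h_{<m}$. Then $\omega_t=a(h(x_t)-\hat y_t)$. Because $a|f^*(x_t)-\hat y_t|\le\frac12$,
\[
(|\omega_t|-1)_+\le\big(a|h(x_t)-f^*(x_t)|-\tfrac12\big)_+\le\tfrac12a^2(h(x_t)-f^*(x_t))^2.
\]
Together with \eqref{eq:blocks}, this gives
\begin{align*}
2a\,\avg\big[s_t(\hat y_t-h(x_t))\big]&\le a^2\Big(2V+\tfrac94\norm{h-f^*}^2+\nu_m\normK{h}^2\Big)+\frac{4(D_m+\Lambda)}T\\
&\lesssim a^2U+U^{-p/r}\frac\Lambda T.
\end{align*}
Divide by $2a$ and insert the result in \eqref{eq:split}. We find
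\[
\varepsilon\lesssim\sqrt{U^\tau\Lambda/T}.
\]

If $U=(\Lambda/T)^{1/(2-\tau)}$, the right side equals $(\Lambda/T)^{1/(2-\tau)}$, and both claims of (d) hold. Otherwise $U=V/(4B^2)\le v$, and Lemma~\ref{lemma:solve} gives \eqref{eq:rate_c}. In this case, under the additional hypothesis, $|f_t|\le B$ and Jensen's inequality give
\[
U\le V\le\avg\big[\norm{f_t-f^*}^2\big]\le c_0\varepsilon^\theta.
\]
Hence $\varepsilon^{2-\theta\tau}\lesssim\Lambda/T$, which is the last claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hp}}

\begin{proof}
Let $f^{(1)},\dots,f^{(k)}$ be the outputs, which are independent, and let $\varepsilon'=\varepsilon_{\lfloor T/k\rfloor}$. Call $i$ good if $\Risk(f^{(i)})-\Risk^*\le8\varepsilon'$. By Markov's inequality, each index fails to be good with probability at most $\frac18$. By Hoeffding's inequality, at least $3k/4$ indices are good, except with probability $e^{-k/32}\le\delta$. We work on this event.

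Let $F_x(z)=\E[\ell(y,z)-\ell(y,f^*(x))\mid x]$. This function is convex, nonnegative and zero at $f^*(x)$. It is therefore nondecreasing to the right of $f^*(x)$ and nonincreasing to the left. As $\hat f(x)$ is the median, at least $k/2$ indices satisfy $F_x(f^{(i)}(x))\ge F_x(\hat f(x))$. At least $k/4$ of them are good. Thus
\[
F_x(\hat f(x))\le\frac4k\sum_{i\text{ good}}F_x(f^{(i)}(x)).
\]
The set of good indices does not depend on $x$. Integrating over $x$ gives $\Risk(\hat f)-\Risk^*\le32\varepsilon'$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:first}}

\begin{proof}
In the proof of Lemma~\ref{lemma:ridge}, take $P_t=T\nu_j\normK{g_t-u}^2$. The rounds without update are unchanged. In a round with update, $\phi_t'(z_t)=2s_t(1+s_tz_t)$ satisfies $\phi_t'(z_t)(\zeta_t-z_t)\ge0$. Therefore
\[
P_{t+1}-P_t-\frac{4s_t^2}{T\nu_j}\le-\phi_t'(z_t)(\zeta_t-\omega_t)\le-\phi_t'(z_t)(z_t-\omega_t)\le\phi_t(\omega_t)-\phi_t(z_t).
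\]
So the lemma, and with it Theorem~\ref{theo:adv}, holds with $\sum_ts_t^2/(T\nu_j)$ in place of $\Gamma_j$. The expectation of this quantity is at most $v/\nu_j$, which equals $D_j$ when $p=Q=1$ and $v\le1$. No other property of $\Gamma_j$ is used in the proofs of Theorem~\ref{theo:main} and Corollary~\ref{cor:hp}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lower}}
\label{app:lower}

We use Assouad's method~\cite[Chapter~2]{Tsybakov09}. In this subsection $\gtrsim$ hides absolute constants.

Let $\fX=\{0,1,\dots,N\}$. Each point $i\ge1$ has mass $\mu\le1/N$. The point $0$ has the remaining mass and the label $0$, so $f^*(0)=0$. For $0<\lambda\le\mu$, let $K(i,i)=\lambda/\mu$ for $i\ge1$, and let all other values of $K$ be zero. The only nonzero eigenvalue of $L_K$ is $\lambda$, with multiplicity $N$. Hence \eqref{eq:capacity} holds with $Q=1/p$ if $N\le\lambda^{-p}$, and \eqref{eq:source} holds with $R=2$ if $\norm{f^*}^2\le4\lambda^r$.

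The labels will depend on a vector $\kappa\in\{\pm1\}^N$. We bound the excess risk from below on average over a uniformly random $\kappa$.

\begin{lemma}
\label{lemma:noiseless}
Let $\varepsilon_0=\min\{T^{-r},T^{-r/(r+p)}\}$. For every $\sigma\in[0,1]$, we have $\Mb\ge\varepsilon_0/16$.
\end{lemma}

\begin{proof}
Take $\mu=1/T$, $\lambda=\varepsilon_0^{1/r}$ and $N=\lfloor T\varepsilon_0\rfloor$. Then $\lambda\le\mu$ and $1\le N\le T$. Also $N\le\lambda^{-p}$, because $T\lambda^{r+p}\le1$. Give the point $i$ the deterministic label $\kappa_i$. Then $f^*(i)=\kappa_i$, the left side of \eqref{eq:noise} is zero, and $\norm{f^*}^2=N/T\le\lambda^r$.

A given point $i\ge1$ is missing from the sample with probability $(1-1/T)^T\ge\frac14$. In that case $\kappa_i$ is independent of the sample, and any prediction $z$ has expected loss $\frac12(\psi(z-1)+\psi(z+1))\ge\frac12$. The expected excess risk is thus at least $N/(8T)\ge\varepsilon_0/16$.
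\end{proof}

\begin{lemma}
\label{lemma:noisy}
Suppose that $\lambda\in(0,1]$ and a real number $n$ satisfy
\begin{equation}
\label{eq:feasible}
1\le n\le\min\{\lambda^{-p},\ \sigma^2/\lambda,\ T\sigma^2,\ T\lambda^r\}.
\end{equation}
Then $\Mm\ge\frac1{32}\sqrt{n\lambda^r/T}$. If moreover $\lambda^r\le\sigma^2$, the same bound holds for $\Mb$.
\end{lemma}

\begin{proof}
Take $N=\lfloor n\rfloor$ and $\mu=\sigma^2/N\ge\lambda$. Put
\[
\Delta=\frac{\lambda^{r/2}}\sigma,\qquad \gamma=\frac1{4\sqrt{T\mu}}\le\frac14\min\{1,\Delta\},
\]
where the inequality follows from \eqref{eq:feasible}. At the point $i$, the label is $\pm(1+\Delta)$ with probability $(1\pm\kappa_i\gamma)/2$.

The conditional risk at $i$ has constant slope $-\kappa_i\gamma$ on $[-\Delta,\Delta]$. Its derivative vanishes at $f^*(i)=\kappa_i(\Delta+\frac{2\gamma}{1+\gamma})$. Thus $\norm{f^*}_\infty\le\frac32\Delta$, which is less than $2$ when $\lambda^r\le\sigma^2$. Also $\norm{f^*}^2\le\frac94\sigma^2\Delta^2=\frac94\lambda^r$. Condition \eqref{eq:noise} holds because the points $i\ge1$ have total mass $\sigma^2$.

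By convexity, a prediction with $\kappa_i\hat f(i)\le0$ has conditional excess risk at least $\gamma\Delta$. If two vectors $\kappa$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the samples is
\[
T\mu\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac83T\mu\gamma^2=\frac16.
\]
By Pinsker's inequality, their total variation distance is below $\frac12$. So, for each $i$, the event $\kappa_i\hat f(i)\le0$ has probability at least $\frac14$. The expected excess risk is at least
\[
\frac14N\mu\gamma\Delta=\frac1{16}\sqrt{N\lambda^r/T}\ge\frac1{32}\sqrt{n\lambda^r/T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
For $r>p$, a direct comparison of the two terms of $\Psi_2(\tau)$ shows that
\begin{equation}
\label{eq:compare}
\Psi_2(\tau)\le\begin{cases}2\sigma^\tau T^{-1/2}&\text{if }\sigma^2\ge T^{-1/(2-\tau)},\\ 2T^{-1/(2-\tau)}&\text{if }\sigma^2\le T^{-1/(2-\tau)}.\end{cases}
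\end{equation}
Also for $r>p$, we have $\tb=\tu$ if $r+p\ge1$. If $r+p<1$, then $\tb=1-p/r$ and $\varepsilon_0=T^{-1/(2-\tb)}$.

\textbf{Bounded targets, $\sigma^2\le\varepsilon_0$.} If $r+p\ge1$, then $\varepsilon_0=T^{-r}$ and $\Psi_1\le2\varepsilon_0$. If $r+p<1$, then $\Psi_2(\tb)\le2\varepsilon_0$, by definition when $r\le p$ and by \eqref{eq:compare} when $r>p$. Lemma~\ref{lemma:noiseless} gives the claim.

\textbf{Bounded targets, $\sigma^2>\varepsilon_0$.} First take
\[
\lambda=\min\big\{(\sigma^2/T)^{1/(r+1)},\ T^{-1/(r+p)}\big\},\qquad n=T\lambda^r.
\]
By construction $n\le\sigma^2/\lambda$ and $n\le\lambda^{-p}$. Since $\sigma^2>\varepsilon_0\ge1/T$, we have $\lambda^r\ge1/T$. We also have $\lambda^r\le\sigma^2$. This follows from the first entry of the minimum if $\sigma^2>T^{-r}$, and from the second if $\sigma^2>T^{-r/(r+p)}$. So \eqref{eq:feasible} holds, and $\Mb\gtrsim\lambda^r$. Together with Lemma~\ref{lemma:noiseless},
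\begin{equation}
\label{eq:lower1}
\Mb\gtrsim\lambda^r+\varepsilon_0\ge\min\{\Psi_1,\ T^{-r/(r+p)}\}.
\end{equation}
This settles the case $r\le p$. For $r>p$, put $\lambda_*=\sigma^{2/(1-p)}$. There are three cases.

\begin{itemize}
\item \emph{$r+p\ge1$ and $\lambda_*\le T^{-1/(r+p)}$.} Then $\sigma^2/T\le T^{-(r+1)/(r+p)}$, so $\Psi_1\le2T^{-r/(r+p)}$. By \eqref{eq:lower1}, $\Mb\gtrsim\Psi_1$.

\item \emph{$r+p\ge1$ and $\lambda_*>T^{-1/(r+p)}$.} Take $\lambda=\lambda_*$ and $n=\lambda^{-p}=\sigma^2/\lambda$. We have $\lambda^r\le\lambda^{1-p}=\sigma^2$ and $1\le n\le T\lambda^r\le T\sigma^2$. Lemma~\ref{lemma:noisy} gives $\Mb\gtrsim\sqrt{n\lambda^r/T}=\sigma^{\tb}T^{-1/2}$. The last quantity is at most $\lambda^r\le\sigma^2$, which implies $\sigma^2\ge T^{-1/(2-\tb)}$. By \eqref{eq:compare}, $\Mb\gtrsim\Psi_2(\tb)$.

\item \emph{$r+p<1$.} Take $\lambda=\sigma^{2/r}$ and $n=\lambda^{-p}$. Then $1\le n\le\lambda^{r-1}=\sigma^2/\lambda$. Moreover $n\le T\lambda^r=T\sigma^2$, because $\sigma^2>\varepsilon_0=T^{-r/(r+p)}$. Lemma~\ref{lemma:noisy} and \eqref{eq:compare} give $\Mb\gtrsim\sigma^{\tb}T^{-1/2}\gtrsim\Psi_2(\tb)$.
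\end{itemize}

\textbf{Unrestricted targets.} We have $\Mm\ge\Mb$, and $\Psi(\tu)=\Psi(\tb)$ unless $p<r<1-p$. In that range, assume $\sigma^2\ge T^{-1/(2-\tu)}$. Since $2-\tu=\frac{2-p-r}{1-p}$,
\[
\lambda_*=\sigma^{2/(1-p)}\ge T^{-1/(2-p-r)}\ge T^{-1}\ge T^{-1/(r+p)}.
\]
Hence $\lambda=\lambda_*$ and $n=\lambda^{-p}=\sigma^2/\lambda$ satisfy \eqref{eq:feasible}. Lemma~\ref{lemma:noisy} and \eqref{eq:compare} give $\Mm\gtrsim\sigma^{\tu}T^{-1/2}\gtrsim\Psi_2(\tu)$.
\end{proof}

It remains to justify the two consequences mentioned in Sec.~\ref{sec:sto}. In each construction the labels lie in $\{0,\pm y_0\}$ for a single $y_0>0$. Divide them by $y_0$ and use the margin loss $\psi(yz-y_0)$. For $y=\pm1$ it equals $\psi(z-yy_0)$, and for $y=0$ it is constant in $z$. The proofs are then unchanged, with a $1$-Lipschitz, $1$-smooth margin loss that depends on $y_0$.

Finally, the proof of Lemma~\ref{lemma:noisy} does not use $r\le1$. With $\lambda=\sigma=n=1$, it gives the lower bound $T^{-1/2}/32$ for every $\beta>0$.

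\end{document}
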